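# Smoothed Step Bounds for Expanding-Box Dual Ascent in Zero-One Optimization

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Our aim in this paper is to turn a finite convergence theorem for Lagrangean dual ascent into a quantitative one. We study the primal problem

$$\min\ cx\quad\text{s.t. } Ax\le b,\ \ x\in X, \tag{1.1}$$

where $X=\{x^t\}_{t=1}^T$ is a nonempty subset of $\{0,1\}^n$, the matrix $A$ has rows $A_1,\dots,A_m$, and any of the rows may be an equation. With the Lagrangean

$$L(u)=\min_{x\in X}\{cx+u(Ax-b)\},$$

the dual problem is to find

$$w(b)=\sup L(u)\quad\text{s.t. } u_i\ge0\text{ for each inequality row } i. \tag{1.2}$$

Fisher and Shapiro [9; section 5] solve (1.2) by a primal-dual ascent algorithm. It obtains a direction from a linear program over the current subgradients and moves to the next breakpoint of $L$. The lower bounds increase monotonically, which is useful in branch and bound. Their convergence proof is the simplex argument, which gives finiteness only. No polynomial bound holds for all data. Already for $m=1$ the algorithm must pass every breakpoint before the optimum, and there can be superpolynomially many (Carstensen [6]).

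We make one change in the choice of direction: the unit range on a component is imposed only when the corresponding multiplier is currently of largest magnitude. Each iterate then maximizes $L$ over a box, and the box expands. We analyze this algorithm under the following assumption.

**Assumption A.** The set $X$ and the matrix $A$ are fixed, with rows scaled so that $\|A_i\|_1\le1$. The components of $b$ and $c$ are independent random variables. Each $b_i$ has a unimodal density bounded by $\phi_b\ge1$. Each $c_j$ has a density bounded by $\phi_c\ge1$, and $\mathbb E|c_j|\le1$.

Adding small Gaussian or uniform errors to any suitably scaled $b$ and $c$ gives an example. We prove that under Assumption A the algorithm solves (1.2) exactly in an expected number of steps

$$O\Big(\frac{m\phi_b}{r}\sqrt{n(m+n)\,\phi_c\,(mn+\ln\phi_b)}\Big), \tag{1.3}$$

where $r$ is the smallest inradius of a face of dimension $1,\dots,m$ of the convex hull of $X$. The bound does not depend on $A$. It is complemented by the following results.

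1. If the convex hull of $X$ is described by inequalities with small integer coefficients, however many, then $1/r$ is polynomial and so is (1.3). This covers 1-trees, shortest routes, precedence constraints and matchings.
2. For every $X$, the bound is $m^{O(m)}$ times a polynomial of fixed degree. For general $X$, this algorithm cannot avoid a factor exponential in $m$. The exponent of $\phi_c$ is also best possible.
3. Each step can be computed with a number of Lagrangean minimizations and arithmetic operations polynomial in $m$ and $n$ alone.

The framework is the smoothed analysis of Spielman and Teng [21], with the cost model of Beier and Vöcking [3]. The bounds of [21] and of Bach and Huiberts [2] require noise in the whole constraint matrix. The closest work is that of Kelner and Spielman [15] and of Bach, Black, Huiberts and Kafer [1]. They leave the matrix alone, but perturb the right hand side of *every* constraint independently. For (1.2) this means perturbing either all $T$ values $cx^t$ or all facets of the convex hull of $X$. Either choice destroys the structure that makes $L$ computable. We perturb only $m+n$ numbers, and the convex hull keeps all its degeneracy. From [15] we take the plan of comparing the length of a typical edge with the length of the whole path.

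Other earlier bounds are restricted in different ways. Those of Kelner and Nikolova [14] and of Brunsch and Röglin [5] apply to general zero-one sets, but their degree grows with the number of linear functions involved, here $m+1$. That of Dadush and Hähnle [7] depends on the conditioning of the whole constraint system, including $A$. That of Brunsch et al. [4] is for network flows. We know of no earlier bound for a breakpoint ascent method that is polynomial in $m$ and leaves both $X$ and an arbitrary $A$ unperturbed.

Two limits should be stated. We prove nothing about the original ranges of [9] when $m>1$. We also do not claim the fastest computation of the single number $w(b)$. For rational data it is found in polynomial time by cutting plane methods [8, 12], and explicit linear programs can now be solved in strongly polynomial time (see [16]). Those results do not bound the number of breakpoints on an ascent path.

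The paper is arranged as follows. Section 2 estimates $r$ for several classes of problems. Section 3 collects the properties of the dual that we need, and section 4 gives the algorithm. Section 5 proves the main theorem. Section 6 treats the computation of one step, and section 7 contains the lower bounds.

## 2. Examples of Discrete Sets

Let $P$ be the convex hull of $X$. For a face $F$ of $P$, let $\operatorname{lin}F$ be the linear space parallel to its affine hull $\operatorname{aff}F$. Define $r$ as the largest number in $(0,\frac12]$ such that each face $F$ with $1\le\dim F\le m$ contains a point $x_F$ satisfying

$$x_F+\xi\in F\quad\text{for all }\xi\in\operatorname{lin}F\text{ with }\|\xi\|_\infty\le r. \tag{2.1}$$

**Lemma 2.1.** (a) Suppose $P$ is described by equations and by inequalities $\alpha x\le\alpha_0$ with integer data and $\|\alpha\|_1\le\kappa$, where $\kappa\ge1$. Then $1/r\le(m+1)\kappa$.

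(b) For every $X$ we have $1/r\le(m+1)m^{m/2+1}$.

*Proof:* Let $k=\dim F$. Choose affinely independent vertices $y^0,\dots,y^k$ of $F$, and let $x_F$ be their average.

For (a), an inequality that is not tight on all of $F$ has slack at least 1 at some $y^i$. Its slack at $x_F$ is therefore at least $1/(m+1)$. Adding $\xi$ changes the slack by at most $\kappa\|\xi\|_\infty$, and the remaining constraints hold on all of $\operatorname{aff}F$.

For (b), write $\xi=\sum_{i\ge1}\lambda_i(y^i-y^0)$ and select $k$ coordinates in which this system is nonsingular. Its matrix has entries $0,\pm1$. Cramer's rule and Hadamard's inequality give $|\lambda_i|\le k^{k/2}\|\xi\|_\infty$. Thus adding $\xi$ changes each barycentric coordinate of $x_F$ by at most $k^{k/2+1}\|\xi\|_\infty$, and these coordinates equal $1/(k+1)$. ∎

The applications in [9; section 2] fall under part (a) when they are written in suitable zero-one variables. Assumption A then refers to the costs of those variables.

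### 2.1 The Traveling Salesman Problem (Held and Karp [13])

Here $X$ is the set of 1-trees and the rows of $A$ are the degree equations. The 1-trees are the bases of a matroid, so $P$ is described by rank inequalities and $\kappa\le n$. The same bound holds for matchings and for matroid intersections [20]. Assumption A perturbs the prescribed degrees as well as the distances. A multiplier vector $u$ found in this way still gives a valid bound for the unperturbed problem when the unperturbed Lagrangean is evaluated at $u$.

### 2.2 Shortest Route Subproblems (Wagner and Whitin [22])

In lot sizing, and in the group problem of integer programming with bounded variables, the Lagrangean is a shortest route problem in one or more acyclic networks. Take one variable for each arc. Then $P$ is described by flow equations and $x\ge0$, so $\kappa=1$.

### 2.3 Resource-Constrained Scheduling (Möhring et al. [18])

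Take one variable for each statement that a given task has started by a given period. Resource use is linear in these variables. So is tardiness, once a terminal task is added to each job. The timing and precedence conditions fix some variables and impose inequalities $x_j\le x_k$. This system is totally unimodular, so $\kappa=2$.

### 2.4 Unstructured Zero-One Programs

If $X=\{0,1\}^n$, then $r=\frac12$. Problem (1.2) is the dual of a general linear program with bounds $0\le x\le1$, in which neither the matrix nor the bounds are perturbed.

## 3. Properties of Dual Problem on a Box

Put $d_i=0$ if row $i$ is an inequality and $d_i=-1$ if it is an equation. Let

$$D=\{v\mid d_i\le v_i\le1,\ i=1,\dots,m\},\qquad \tau(x)=\max_{v\in D}v(Ax-b).$$

Thus $\tau(x)$ is the total violation of the rows at $x$. The boxes $hD$, $h\ge0$, exhaust the feasible multipliers. By the minimax theorem,

$$W(h):=\max_{u\in hD}L(u)=\min_{x\in P}\{cx+h\tau(x)\}. \tag{3.1}$$

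Let $S(h)$ be the set of minimizers on the right. For $h>0$ it is the projection of the face minimizing $cx+hs$ over the polyhedron

$$Q=\{(x,s)\mid x\in P,\ s\ge\tau(x)\},$$

which does not depend on $c$. The function $W$ is concave, nondecreasing and piecewise linear, with supremum $w(b)$. Its right derivative $W'_+(h)$ is the minimum of $\tau$ on $S(h)$, and its left derivative is the maximum.

Let $F(u)$ be the face of $P$ minimizing $(c+uA)x$. For $h>0$ and $u\in hD$, let $Y(u,h)$ be the normal cone of $hD$ at $u$. It consists of the vectors $y$ with

$$y_i\ge0\ \text{ if }u_i=h,\qquad y_i\le0\ \text{ if }u_i=d_ih,\qquad y_i=0\ \text{ otherwise}.$$

We write $J$ for the set of rows of the first two kinds. For any face $F$ and any cone $Y$ of this form, we call the polyhedron $AF-Y\subseteq R^m$ a *cell*. There are finitely many cells, and the family of cells depends on neither $b$ nor $c$. The cell of $(u,h)$ is $AF(u)-Y(u,h)$.

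**Lemma 3.1.** Let $h>0$ and $u\in hD$. Then $u$ maximizes $L$ on $hD$ if and only if $b$ lies in the cell of $(u,h)$. In that case

$$S(h)=\{x\in F(u)\mid Ax-b\in Y(u,h)\}. \tag{3.2}$$

If $b$ is interior to the cell, then $u$ is the only maximizer.

*Proof:* A pair $(x,u)$ is a saddle point of $cx+u(Ax-b)$ on $P\times hD$ exactly when $x\in F(u)$ and $Ax-b\in Y(u,h)$. The saddle points form the product of the two optimal sets in (3.1). This gives the first two statements.

If $b$ is interior, then $u$ remains optimal after any small change $\Delta$ in $b$. Such a change adds $(u-u')\Delta$ to $L(u')-L(u)$. For $u'\ne u$ this can be made positive, so $u'$ is not optimal for $b$. ∎

We call $(u,h)$, with $h>0$ and $u\in hD$, a *corner* if the system

$$\begin{aligned}\dot uA\xi&=0&&\text{for all }\xi\in\operatorname{lin}F(u),\\ \dot u_i&=\dot h&&\text{if }u_i=h,\\ \dot u_i&=d_i\dot h&&\text{if }u_i=d_ih\end{aligned} \tag{3.3}$$

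has only the solution $(\dot u,\dot h)=0$. The corners and their cells depend on $c$ but not on $b$.

At a corner we must have $\dim F(u)+|J|\ge m+1$. Hence the space

$$Z=\{\xi\in\operatorname{lin}F(u)\mid A_i\xi=0\text{ for all }i\notin J\} \tag{3.4}$$

is not zero. Moreover, a corner is determined by its face and its cone, because the difference of two points with the same face and cone solves (3.3).

**Lemma 3.2.** (i) Almost every $b$ is interior to each cell containing it.

(ii) For almost every $c$, the face $F(0)$ is a point, and $A$ is one-to-one on $\operatorname{lin}F(u)$ for every $u\in R^m$.

(iii) Fix any $b$. For almost every $c$ and all $h>0$, the set $S(h)$ is a point, or a segment on which $\tau$ is affine and not constant.

*Proof:* Statement (i) holds because the boundaries of the cells have measure zero.

If $\xi\in\operatorname{lin}F(u)$ and $A\xi=0$, then $c\xi=(c+uA)\xi=0$. Also $c$ is orthogonal to $\operatorname{lin}F(0)$. Thus (ii) fails only if $c$ is orthogonal to one of finitely many fixed nonzero subspaces.

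If (iii) fails, then some optimal face of $Q$ is parallel to a nonzero vector $(\xi,0)$, and so $c\xi=0$. One such vector can be fixed in advance for each face that has one. ∎

Under Assumption A, properties (i)–(iii) hold with probability one. Property (ii) implies $\dim F(u)\le m$, so there are then at most

$$M=3^mT^{m+1} \tag{3.5}$$

corners.

## 4. Expanding-Box Ascent Algorithm for Dual Problem

As in [9], let $\gamma^t=Ax^t-b$ and $T(u)=\{t\mid x^t\in F(u)\}$. Put $\bar z=\sum_j\max(c_j,0)$, which bounds $cx$ on $P$. The algorithm starts with $u=0$ and $h=0$.

**STEP 1:** If $L(u)>\bar z$, stop. No point of $P$ satisfies the rows, and $w(b)=+\infty$.

**STEP 2:** Find an optimal direction $v$ in the linear program

$$\begin{aligned}\sigma=\max\ &\nu\\ \text{s.t. }&\nu\le v\gamma^t&&t\in T(u),\\ &v_i\le1&&\text{if }u_i=h,\\ &v_i\ge d_i&&\text{if }u_i=d_ih.\end{aligned} \tag{4.1}$$

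If $\sigma=0$, stop. The vector $u$ is optimal in (1.2).

**STEP 3:** Find the largest $\theta^*\le(\bar z+1-L(u))/\sigma$ such that

$$u+\theta^*v\in(h+\theta^*)D\quad\text{and}\quad L(u+\theta^*v)=L(u)+\theta^*\sigma. \tag{4.2}$$

Replace $(u,h)$ by $(u+\theta^*v,\ h+\theta^*)$ and return to step 1.

An *ascent step* is one execution of step 3. Problem (4.1) is problem (3.4) of [9] with the unit ranges removed from the multipliers that are not at the outer boundary of the box. With a single inequality row, the two algorithms follow the same path.

Maximizing over a box goes back to Marsten, Hogan and Blankenship [17]. Following (3.1) as $h$ varies is parametric programming in the sense of Gass and Saaty [11].

**Lemma 4.1.** At each iteration, $u$ maximizes $L$ on $hD$ and $\sigma=W'_+(h)$. Each ascent step strictly increases $L$, and $W$ is linear on $[h,h+\theta^*]$. If (i) holds, every ascent step after the first begins at a corner whose cell contains $b$.

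*Proof:* Suppose $u$ is optimal on $hD$, as it is initially. If $v$ is feasible in (4.1), then $u+\theta v\in(h+\theta)D$ for small $\theta>0$. Hence $\sigma\le W'_+(h)$.

Conversely, let $u'$ be optimal on $(h+\theta)D$. The direction $v=(u'-u)/\theta$ satisfies the ranges in (4.1), and concavity gives

$$\min_{t\in T(u)}v\gamma^t\ge\frac{W(h+\theta)-W(h)}{\theta}.$$

The right side equals $W'_+(h)$ for small $\theta$, so $\sigma=W'_+(h)$.

If $\sigma=0$, then $W$ is constant from $h$ on, which justifies step 2. Otherwise $\theta^*>0$, and for $0\le\theta\le\theta^*$ we have

$$L(u+\theta v)=W(h)+\theta W'_+(h)\ge W(h+\theta).$$

Thus every point of the step is optimal on its box.

It remains to examine the end of a step that is followed by another step. Conditions (4.2) say that finitely many affine functions of $\theta$ are nonnegative. These are the slacks of the box and the functions

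$$cx^t+(u+\theta v)\gamma^t-L(u)-\theta\sigma.$$

Those that vanish at $\theta^*/2$ vanish identically. Hence system (3.3) at the midpoint is solved by $(v,1)$, and it is part of the system at the endpoint.

By Lemma 3.1 and (i), the cell of the midpoint has dimension $m$. A solution $(\dot u,0)$ of the midpoint system is orthogonal to all directions in that cell, so $\dot u=0$. The solutions of the midpoint system are therefore exactly the multiples of $(v,1)$.

Since the algorithm continues, the upper limit on $\theta^*$ was not reached. So one of the affine functions vanishes at $\theta^*$ with negative slope. This gives an equation of the endpoint system which $(v,1)$ violates, and the endpoint is a corner. Its cell contains $b$ by Lemma 3.1. ∎

Since $h$ increases strictly, the algorithm stops with probability one after at most $M+1$ ascent steps.

## 5. Expected Number of Ascent Steps

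The argument has two parts. The noise in $c$ makes the path of primal solutions short. The noise in $b$ makes a typical corner account for a long piece of that path. For $U>0$, define

$$\ell(b,c)=\sum_{0<h<U}\operatorname{diam}S(h),$$

where diameters are taken in the maximum norm. Only finitely many terms are nonzero when (iii) holds.

**Lemma 5.1.** Let $c$ be as in Assumption A. For every fixed $b$,

$$\mathbb E_c\,\ell(b,c)\le\sqrt{n(m+n)\,\phi_c\ln(1+U)}.$$

*Proof:* Let $\omega$ range over the bounded edges of $Q$ on which $s$ is not constant. Write the difference of the endpoints of $\omega$ as $(\xi^\omega,-\delta_\omega)$ with $\delta_\omega>0$. The edge can be optimal only at the parameter value

$$h_\omega=c\xi^\omega/\delta_\omega.$$

Let $\chi_\omega=1$ if $0<h_\omega<U$ and the face minimizing $cx+h_\omega s$ is exactly $\omega$. Let $\chi_\omega=0$ otherwise. By (iii), with probability one

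$$\ell(b,c)\le\sum_\omega\chi_\omega\|\xi^\omega\|_2.$$

If $0<h<h'$, $x\in S(h)$ and $x'\in S(h')$, the two optimality inequalities give $\tau(x')\le\tau(x)$ and $cx'\ge cx$. On $P$, the function $\tau$ varies by at most $m$ and $cx$ varies by at most $\|c\|_1$. Since $h_\omega\delta_\omega=c\xi^\omega$, it follows that

$$\mathbb E\sum_\omega\chi_\omega\,\delta_\omega(1+h_\omega)\le m+\mathbb E\|c\|_1\le m+n. \tag{5.1}$$

Next we show, for each $j$, that

$$\mathbb E\sum_\omega\chi_\omega\frac{(\xi^\omega_j)^2}{\delta_\omega(1+h_\omega)}\le\phi_c\ln(1+U). \tag{5.2}$$

Fix all costs except $c_j$, and bound the density of $c_j$ by $\phi_c$. In each term with $\xi_j^\omega\ne0$, change the variable of integration from $c_j$ to $h=h_\omega$. Since $|dc_j|=\delta_\omega\,|dh|/|\xi_j^\omega|$, the conditional expectation is at most

$$\phi_c\int_0^U\frac1{1+h}\sum_{\omega\in\Omega(h)}|\xi_j^\omega|\ dh.$$

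Here $\Omega(h)$ consists of the edges that are the whole optimal face at $h$ for some value of $c_j$.

For fixed $h$, different members of $\Omega(h)$ belong to different values of $c_j$. As $c_j$ increases, the optimal values of $x_j$ do not increase. The ranges of $x_j$ on these edges are therefore subintervals of $[0,1]$ with disjoint interiors. The inner sum is at most 1, which proves (5.2).

Add (5.2) over $j$, and combine the result with (5.1) by the Cauchy–Schwarz inequality. ∎

Let $K(b,c)$ be the number of corners with $h<U$ whose cells contain $b$.

**Lemma 5.2.** Let $b$ be as in Assumption A, and put $\varepsilon=1/(1+4m\phi_b)$. There is a function $q\ge0$ on $R^m$, with $\int q\le e$, such that for every $c$ satisfying (ii),

$$\mathbb E_b\,K(b,c)\le\frac1{2\varepsilon r}\int q(b')\,\ell(b',c)\,db'. \tag{5.3}$$

*Proof:* Consider a corner $(u,h)$ with face $F$, cone $Y$ and cell $C=AF-Y$. By (3.4) and (ii), we have $1\le\dim F\le m$. Let $y_Y\in Y$ have entries $\pm1$ on $J$, and put

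$$a=Ax_F-y_Y,\qquad C'=(1-\varepsilon)C+\varepsilon a.$$

Then $\|a\|_\infty\le2$ and $C'\subseteq C$.

We first show that a right hand side $b'\in C'$ makes $S(h)$ long. Write

$$b'=(1-\varepsilon)(Ax-y)+\varepsilon a,\qquad x\in F,\ y\in Y.$$

Choose $\xi\in Z$ with $\|\xi\|_\infty=r$, and let $x^\pm=(1-\varepsilon)x+\varepsilon(x_F\pm\xi)$. These two points lie in $F$ by (2.1). The vector $A\xi$ vanishes outside $J$ and has entries of magnitude at most 1. Hence

$$Ax^\pm-b'=(1-\varepsilon)y+\varepsilon(y_Y\pm A\xi)\in Y.$$

By (3.2), both points lie in $S(h)$ for the data $(b',c)$. Thus $\operatorname{diam}S(h)\ge2\varepsilon r$.

If $b'$ satisfies (i), then different corners whose cells contain $b'$ have different values of $h$, by the uniqueness in Lemma 3.1. So for almost every $b'$,

$$\#\{\text{corners with }h<U\text{ and }b'\in C'\}\le\frac{\ell(b',c)}{2\varepsilon r}. \tag{5.4}$$

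The cells are contracted toward different points $a$, but one function $q$ serves for all of them. Let $p_i$ be the density of $b_i$, and put $\delta=2\varepsilon/(1-\varepsilon)=1/(2m\phi_b)$. Define

$$\hat p_i(s)=\sup_{|s'-s|\le\delta}p_i(s'),\qquad q(b')=(1-\varepsilon)^{-m}\prod_{i=1}^m\hat p_i\Big(\frac{b'_i}{1-\varepsilon}\Big).$$

By unimodality, $\hat p_i$ consists of the two monotone halves of $p_i$, moved apart, and a middle interval of length $2\delta$ on which it is at most $\phi_b$. Therefore

$$\int q\le(1+2\delta\phi_b)^m=(1+1/m)^m\le e.$$

The substitution $b'=(1-\varepsilon)b+\varepsilon a$ now gives

$$\Pr(b\in C)=\int_{C'}(1-\varepsilon)^{-m}\prod_{i=1}^m p_i\Big(\frac{b_i'-\varepsilon a_i}{1-\varepsilon}\Big)db'\le\int_{C'}q(b')\,db'.$$

Add this inequality over the corners with $h<U$, which do not depend on $b$, and apply (5.4). ∎

We can now prove the main result. Its first bound is the relevant one when the multipliers are limited in advance, as they are in [9]. The second needs no such limit and no feasibility assumption.

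**Theorem 5.1.** Suppose Assumption A holds. Let $N$ be the number of ascent steps of the algorithm of section 4, and let $N_U$ be the number that begin with $h<U$. Then for every $U>0$,

$$\mathbb E N_U\le1+\frac{7m\phi_b}{r}\sqrt{n(m+n)\,\phi_c\ln(1+U)}. \tag{5.5}$$

Moreover,

$$\mathbb E N=O\Big(\frac{m\phi_b}{r}\sqrt{n(m+n)\,\phi_c\,(mn+\ln\phi_b)}\Big), \tag{5.6}$$

with an absolute constant.

*Proof:* By Lemma 4.1, $N_U\le1+K(b,c)$ with probability one. Take the expectation of (5.3) over $c$, exchange the integrals, and apply Lemma 5.1 to each $b'$. Since $e/(2\varepsilon)\le7m\phi_b$, this gives (5.5).

For (5.6), let $B$ be the convex set of right hand sides for which some point of $P$ satisfies the rows. Fix $\mu>0$ and consider the cube $b+[-\mu,\mu]^m$. In each of the following two cases, every ascent step begins with $h\le\|c\|_1/\mu$.

*Case one: the cube is contained in $B$.*

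Some $x\in P$ satisfies the rows for the right hand side $b-\mu\operatorname{sign}(u)$. Hence

$$L(0)\le L(u)\le cx-\mu\|u\|_1,$$

which gives $\|u\|_1\le\|c\|_1/\mu$. If $\|u\|_\infty<h$, then $u$ is a local and hence a global optimum of (1.2), and no step is taken. So a step requires $h=\|u\|_\infty\le\|c\|_1/\mu$.

*Case two: the cube does not meet $B$.*

Now $\tau\ge\mu$ on $P$. A step is taken only if

$$\bar z\ge L(u)=W(h)\ge L(0)+h\mu,$$

and we have $\bar z-L(0)\le\|c\|_1$.

Neither case holds with probability at most $4m\phi_b\mu$. To see this, shrink $B$ by the segments $[-\mu,\mu]$ along the $m$ axes, one at a time, and likewise enlarge it. This gives a chain of $2m+1$ convex sets. The smallest is the set of $b$ in case one, and the complement of the largest is the set of $b$ in case two. Consecutive sets differ in length at most $2\mu$ on each line parallel to the relevant axis. Their difference therefore has probability at most $2\mu\phi_b$.

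Take $U=((4m\phi_b+n)M)^2$ and $\mu=U^{-1/2}$. Markov's inequality gives $\Pr(\|c\|_1\ge\sqrt U)\le n/\sqrt U$, so

$$\Pr(N>N_U)\le\frac{4m\phi_b+n}{\sqrt U}=\frac1M.$$

Since $N-N_U\le M$, we obtain $\mathbb EN\le\mathbb EN_U+1$. Finally, $\ln(1+U)=O(mn+\ln\phi_b)$ by (3.5) and $T\le2^n$. ∎

By Lemma 2.1, the factor $1/r$ may be replaced by $(m+1)\kappa$ in the examples of section 2, and by $(m+1)m^{m/2+1}$ for any $X$.

## 6. Computation of an Ascent Step

Theorem 5.1 holds no matter how (4.1) is solved. One may use the column generation of [9], but we have no polynomial bound on its pivots at a fixed $u$. In this section we assemble a polynomial procedure from known tools. A Lagrangean minimization means finding a minimizer $x\in X$ at a given $u\in R^m$, of either sign.

The first tool is Newton's method, which is the line search (5.5) of [9]. The analysis is that of Radzik and Goemans (see [19]). We include it because we need it for rational vectors.

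**Lemma 6.1.** Let $\mathcal A\subset R^d$ be a finite set of rational vectors, each of encoding length at most $\beta$. For $p,q\in R^d$, let $\psi(\theta)=\min_{a\in\mathcal A}a(p+\theta q)$. Suppose $\psi(\theta_1)<0\le\psi(\theta_0)$ for some $\theta_0<\theta_1$. While $\psi(\theta_i)<0$, choose a minimizer $a^i$ at $\theta_i$, and let $\theta_{i+1}$ be the root of $a^i(p+\theta q)$. This process reaches the largest root of $\psi$ in a number of iterations polynomial in $d$ and $\beta$.

*Proof:* Each $a^i(p+\theta q)$ is an upper bound on $\psi$, so the iterates decrease without passing the largest root. Until termination, $H_i=-\psi(\theta_i)$ and $G_i=-a^iq$ are positive. The inequality $a^{i+1}(p+\theta_iq)\ge-H_i$ reads

$$H_{i+1}/H_i+G_{i+1}/G_i\le1.$$

Thus both sequences decrease, and $H_{i+1}G_{i+1}\le H_iG_i/4$. The positive numbers

$$y_i=H_{i+1}G_i=(a^{i+1}p)(a^iq)-(a^ip)(a^{i+1}q)$$

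therefore satisfy $y_{i+2}\le y_i/4$.

Each $y_i$ is a combination of the $d^2$ numbers $p_jq_k$ with rational coefficients of polynomial length. By Cramer's rule, any $d^2+1$ of the $y_i$ satisfy a nontrivial integer relation with coefficients of magnitude at most $2^\Gamma$, where the integer $\Gamma\ge1$ is polynomial in $d$ and $\beta$. No such relation exists among terms spaced $2\Gamma$ apart, because the first term occurring in it would outweigh all the others. So there are $O(\Gamma d^2)$ iterations. ∎

The second tool combines Grötschel, Lovász and Schrijver [12; Theorem 6.4.9] with the rounding of objectives of Frank and Tardos [10]. Suppose a polytope in $R^d$ has defining inequalities of encoding length at most $\beta$ and is given by a separation oracle. Then a vertex maximizing any given real linear function can be found with a number of oracle calls, arithmetic operations and comparisons polynomial in $d$ and $\beta$.

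**Theorem 6.1.** If (i)–(iii) hold, each iteration of the algorithm can be carried out with a number of Lagrangean minimizations, arithmetic operations and comparisons polynomial in $m$ and $n$.

*Proof:* For step 3, take the largest $\theta$ allowed by the box and by the upper limit. If the function

$$\psi(\theta)=L(u+\theta v)-L(u)-\theta\sigma$$

is negative there, apply Lemma 6.1 with $\mathcal A=\{(x,1)\mid x\in X\}$.

At $h=0$, problem (4.1) has a single subgradient by (ii) and is solved by inspection. It remains to solve (4.1) at a corner. Put $F=F(u)$.

First, we can minimize any function $v'Ax$ over $F$. Take $t\in T(u)$ and apply the same search on $[0,1]$ to $L(u+\theta v')-L(u)-\theta v'\gamma^t$. If it ends at a positive $\theta$, then $x^t$ is a minimizer. If it ends at zero, the point defining the last Newton step lies in $F$ and minimizes the Lagrangean at a positive $\theta$. That point is then a minimizer.

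With at most $2m$ such minimizations we find vertices whose images span the affine hull of $AF$. By (ii), these vertices span $\operatorname{aff}F$, and every linear function on $F$ has the form $v'Ax$ plus a constant. So we can optimize any linear function over $F$.

By (i), we have $b=Ax-y$ for some $x$ and $y$ in the relative interiors of $F$ and $Y(u,h)$. Hence $\dim S(h)=\dim Z$, and this dimension is 1 by (3.4) and (iii). Thus $S(h)$ is a segment of the known line

$$\Lambda=\{x\in\operatorname{aff}F\mid A_ix=b_i\text{ for }i\notin J\}.$$

On this segment $\tau(x)=u(Ax-b)/h$. Scale the direction $\xi$ of $\Lambda$ so that $uA\xi/h=-1$. Then $\sigma$ is the value of $\tau$ at the last point of $S(h)$ in the direction $\xi$.

To find where $\Lambda$ leaves $F$, project onto coordinates in which $F$ is a full-dimensional zero-one polytope. Form its polar about the average $\bar x$ of an affine basis of vertices. The polar has vertices and facets of polynomial encoding length, and optimization over $F$ is a separation oracle for it. The second tool therefore evaluates

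$$\min_a\{1-a(x-\bar x)\},$$

taken over the vertices $a$ of the polar, at any $x\in\Lambda$. Lemma 6.1, started outside the unit cube, finds the last point of $\Lambda\cap F$ and an inequality of $F$ that blocks further motion.

Compare this inequality with the sign conditions in (3.2). We obtain one constraint $\alpha(x)\ge0$ that ends $S(h)$. Scale it so that $\alpha$ has slope $-1$ along $\xi$. Then $u(Ax-b)/h-\alpha(x)$ equals $\sigma$ on $\Lambda$. By solving linear equations we find $\lambda\in R^m$, vanishing on $J$, such that

$$(u/h-\lambda)(Ax-b)=\sigma+\alpha(x)\quad\text{for all }x\in\operatorname{aff}F.$$

If $\alpha\ge0$ is an inequality of $F$, take $v=u/h-\lambda$. Otherwise $\alpha(x)=\rho(A_ix-b_i)$ for some $i\in J$, where $\rho>0$ if $u_i=h$ and $\rho<0$ if $u_i=d_ih$. In that case, also subtract $\rho$ from $v_i$. In both cases $v$ satisfies the ranges in (4.1), and $v\gamma^t\ge\sigma$ for all $t\in T(u)$. So $v$ is optimal. ∎

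Under Assumption A, the expected total work is therefore at most (5.6) times a polynomial in $m$ and $n$. For $X=\{0,1\}^n$, both searches are ordinary ratio tests. An iteration is then one pivot or bound exchange of a parametric simplex method, and Theorem 5.1 counts these directly.

## 7. Lower Bounds on Number of Ascent Steps

We first show that some hypothesis on $X$ is necessary if the algorithm is to be polynomial in $m$.

**Theorem 7.1.** For every sufficiently large $k$ there is an instance satisfying Assumption A, with $n=96k+160$, $m=n-1$, $\phi_b=O(1)$ and $\phi_c=O(n)$, on which the algorithm takes at least $2^k$ ascent steps with probability one.

*Proof:* Divide the variables into two groups, made up of $k$ and $2k+5$ blocks of 32 variables each. In each group, give weight $2^i$ to the variables of block $i=0,1,\dots$. Let $t(x)$ and $y(x)$ be the weighted sums of the two groups. Their maxima on the cube are

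$$R_1=32(2^k-1),\qquad R_2=32(2^{2k+5}-1),$$

and $R_1^2/R_2=1-O(2^{-k})$. Put

$$X=\{x\in\{0,1\}^n\mid y(x)\ge t(x)^2\}.$$

Let $g$ be the piecewise linear function that agrees with $t^2$ at the integers. By convexity, $y\ge g(t)\ge t^2$ on $P$. We claim, conversely, that

$$x\in[\tfrac18,\tfrac78]^n\ \text{ and }\ y(x)\ge g(t(x))\quad\text{imply}\quad x\in P. \tag{7.1}$$

Round $t$ and $y-g(t)$ up and down. This expresses $(t,y)$ as a convex combination of integer pairs $(t',y')$ with $y'\ge t'^2$, $|t'-t|\le1$ and $|y'-y|\le2R_1+1$. Shift all variables of the first group by $(t'-t)/R_1$, and all variables of the second by $(y'-y)/R_2$. These shifts have magnitude at most $1/32$. So it suffices to treat points of $[\frac3{32},\frac{29}{32}]^n$ with integer $t$ and $y$ and $y\ge t^2$.

For such a point, the vector of block sums in either group has the form

$$ze_0+\sum_i\lambda_i(2e_i-e_{i+1}),$$

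where $z$ is an integer and the $e_i$ are unit vectors. Round the $\lambda_i$ up and down. This expresses the vector as a convex combination of integer vectors with the same weighted sum, each within 3 of it in every component. Spreading the changes evenly over the blocks keeps the point in the unit cube. Finally, a point of the cube with integer block sums is a convex combination of zero-one points with the same block sums. This proves (7.1).

Let $\eta>0$ be a small absolute constant, and assume $2^{-k}\le\eta$. The constants implied by $O(\cdot)$ below are independent of $\eta$ and $k$. Let $x_1$ belong to the first group and $x_n$ to the second. The rows are

$$\begin{aligned}(x_j-x_1)/2&=b_j&&\text{for the other }j\text{ in the first group},\\ (x_j-x_n)/2&=b_j&&\text{for the other }j\text{ in the second group},\\ -\eta x_1&\le b_1.\end{aligned}$$

Take $b_1$ uniform within $\eta^2$ of $-3\eta/4$, and the other $b_j$ uniform on $[-\eta,\eta]$. Take each cost uniform within $\eta/n$ of its mean, which is $\frac12$ for $c_n$ and zero otherwise. By (7.1), the solution of the equations with $x_1=x_n=0.8$ lies in $P$. It satisfies all the rows, so step 1 never stops the algorithm.

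Let $h=\lambda/\eta$ with $\frac12\le\lambda\le\frac23$, and let $V(x)$ be the total violation of the equations. On the cube,

$$cx+h\tau(x)=\tfrac12x_n+\lambda\max(\tfrac34-x_1,0)+hV(x)+O(\eta). \tag{7.2}$$

By (7.1), the solution of the equations with $x_1=\lambda$ and $x_n=\lambda^2+10\eta$ lies in $P$. Hence

$$W(h)\le\tfrac34\lambda-\tfrac12\lambda^2+O(\eta). \tag{7.3}$$

Now let $x\in S(h)$. From (7.2) and (7.3) we get $V(x)=O(\eta)$. So every variable is within $O(\eta)$ of $x_1$ or $x_n$, according to its group. The inequality $y\ge t^2$ then gives $x_n\ge x_1^2-O(\eta)$. Using (7.2) and (7.3) once more, we find

$$(x_1-\lambda)^2+(x_n-x_1^2)\le O(\eta).$$

Thus $x_1=\lambda+O(\sqrt\eta)$ and $x_n=\lambda^2+O(\sqrt\eta)$.

For small $\eta$, the point $x$ violates the last row, so $W'_+(h)>0$. The algorithm therefore passes through this whole range of $h$.

Also, $x$ is interior to $[\frac18,\frac78]^n$. If $y(x)>g(t(x))$, then by (7.1) we could lower all variables of the second group by a small common amount. This would leave $\tau$ unchanged and reduce the cost. Hence $y(x)=g(t(x))$.

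Each $S(h)$ in the range is convex and maps into the graph of $g$, so $t$ varies by at most 1 on it. By (iii), the sets $S(h)$ form a polygonal path with one segment for each breakpoint of $W$. For small $\eta$, the value of $t$ changes along this path by at least $R_1/8\ge2^{k+1}$. So $W$ has at least $2^{k+1}$ breakpoints in the range. Since $W$ is linear during each ascent step, the theorem follows. ∎

The square root of $\phi_c$ in Theorem 5.1 cannot be replaced by a smaller power while keeping a polynomial dependence on $n$. Take $m=1$, so that $r=\frac12$. For $k\ge2$ and $n=3k$, let $X$ consist of the binary expansions of the pairs $(t,t^2)$ with $0\le t<2^k$. The row is $-t/2^k\le b$, with $b$ uniform on $[-\frac34,-\frac12]$. The mean cost is $t^2/4^k$, and each coefficient receives a uniform error of magnitude at most $4^{-k}/(2n)$. Thus $\phi_c=n4^k$.

At $u=2s/2^k$, the point $t=s$ minimizes the unperturbed Lagrangean by a margin of $4^{-k}$. It therefore remains the unique minimizer after the perturbation. Its slope is positive for every integer $s$ with $0\le s<2^{k-1}$. The instance is feasible, so the algorithm takes at least

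$$2^{k-1}=\tfrac12\sqrt{\phi_c/n}$$

ascent steps, while $n=O(\ln\phi_c)$. We do not know whether the linear dependence on $\phi_b$ in Theorem 5.1 can be reduced.

## References

1. E. Bach, A. E. Black, S. Huiberts and S. Kafer, "Beyond Smoothed Analysis: Analyzing the Simplex Method by the Book," arXiv:2510.21613 (2025).
2. E. Bach and S. Huiberts, "Optimal Smoothed Analysis of the Simplex Method," arXiv:2504.04197 (2025).
3. R. Beier and B. Vöcking, "Typical Properties of Winners and Losers in Discrete Optimization," SIAM Journal on Computing 35 (2006), 855–881.
4. T. Brunsch, K. Cornelissen, B. Manthey, H. Röglin and C. Rösner, "Smoothed Analysis of the Successive Shortest Path Algorithm," SIAM Journal on Computing 44 (2015), 1798–1819.
5. T. Brunsch and H. Röglin, "Improved Smoothed Analysis of Multiobjective Optimization," Journal of the ACM 62 (2015), article 4.
6. P. J. Carstensen, "Complexity of Some Parametric Integer and Network Programming Problems," Mathematical Programming 26 (1983), 64–75.
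7. D. Dadush and N. Hähnle, "On the Shadow Simplex Method for Curved Polyhedra," Discrete and Computational Geometry 56 (2016), 882–909.
8. D. Dadush, L. A. Végh and G. Zambelli, "On Finding Exact Solutions of Linear Programs in the Oracle Model," Proceedings of SODA 2022; arXiv:2606.11820.
9. M. L. Fisher and J. F. Shapiro, "Constructive Duality for Discrete Optimization," WP 625-72, Sloan School of Management, M.I.T., November, 1972.
10. A. Frank and É. Tardos, "An Application of Simultaneous Diophantine Approximation in Combinatorial Optimization," Combinatorica 7 (1987), 49–65.
11. S. Gass and T. Saaty, "The Computational Algorithm for the Parametric Objective Function," Naval Research Logistics Quarterly 2 (1955), 39–45.
12. M. Grötschel, L. Lovász and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.
13. M. Held and R. M. Karp, "The Traveling-Salesman Problem and Minimum Spanning Trees," Operations Research 18 (1970), 1138–1162.
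14. J. A. Kelner and E. Nikolova, "On the Hardness and Smoothed Complexity of Quasi-Concave Minimization," Proceedings of FOCS 2007, 472–482.
15. J. A. Kelner and D. A. Spielman, "A Randomized Polynomial-Time Simplex Algorithm for Linear Programming," Proceedings of STOC 2006, 51–60.
16. Y. Li, J. Tang and C. Fang, "Strongly Polynomial Linear Programming in $O(nm^2+m^{50})$ Operations," arXiv:2612.15390 (2026).
17. R. E. Marsten, W. W. Hogan and J. W. Blankenship, "The Boxstep Method for Large-Scale Optimization," Operations Research 23 (1975), 389–405.
18. R. H. Möhring, A. S. Schulz, F. Stork and M. Uetz, "Solving Project Scheduling Problems by Minimum Cut Computations," Management Science 49 (2003), 330–350.
19. T. Radzik, "Fractional Combinatorial Optimization," in Handbook of Combinatorial Optimization, Vol. 1, Kluwer, 1998, 429–478.
20. A. Schrijver, Combinatorial Optimization: Polyhedra and Efficiency, Springer, 2003.
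21. D. A. Spielman and S.-H. Teng, "Smoothed Analysis of Algorithms: Why the Simplex Algorithm Usually Takes Polynomial Time," Journal of the ACM 51 (2004), 385–463.
22. H. M. Wagner and T. M. Whitin, "Dynamic Version of the Economic Lot Size Model," Management Science 5 (1958), 89–96.
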